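\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{\textbf{Closed-form factor analysis for mixed continuous and binary variables based on interactions of order three and seven}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which factor models for mixed continuous and binary variables can be written, asymptotically, without an integral over the latent variables.
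Gaussian-Grassmann factor analysis achieves this exactly by tying the latent distribution to the loadings, so that the $q$ binary variables have only pairwise interactions.
Holland conjectured that pairwise interactions describe all smooth item response models for large $q$.
This is false, and for identical items no finite order of interaction is enough.
We prove that a fixed order is enough when the items vary.
Under a completeness condition, third-order interactions attain Kullback-Leibler divergence $o(q)$ for an arbitrary latent distribution, and they reproduce the limiting distribution of every weighted score.
For logistic models with regular item and latent distributions, seventh-order interactions make the total divergence tend to zero.
Convergence in total variation follows for every latent density, including the normal one.
Neither order depends on the number of factors, and neither can be lowered in the divergence statements.
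\end{abstract}

\section{Introduction}
In a factor model, the observed variables are independent given a few latent variables.
For normal observed and latent variables, the latent variables can be integrated out explicitly.
This is no longer possible once binary variables are included, as in item response theory~\cite{Reckase}.
It is therefore natural to ask whether the observed distribution can be replaced by one that involves no latent integral.

Arai~\cite{Arai} recently gave such a model for mixed continuous and binary variables.
Its observed distribution is a location model~\cite{Olkin} with Ising class probabilities, and under a norm constraint on the loadings it is proposed as an identifiable substitute for item factor analysis.
The closed form is obtained by choosing, as the latent distribution, a particular Gaussian mixture determined by the item parameters.
Related representations are known in psychometrics~\cite{Holland, Anderson, Marsman}.
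They leave open what can be done when the latent distribution is prescribed, for example when it is normal.

Holland~\cite{Holland} conjectured that for long tests nothing is lost: the log-probabilities of a smooth item response model should become quadratic in the responses.
Zhang and Stout~\cite{Zhang} gave counterexamples and recovered the conclusion only under strong conditions.
Pairwise approximations can also be justified perturbatively, for rare responses~\cite{Roudi} or weak loadings~\cite{Bala}.
Outside such regimes, the closest results that we know concern neural populations with a common input.
For identical units, Amari et al.~\cite{Amari} and Macke et al.~\cite{Macke} found that a continuous limiting distribution of the mean response requires interactions of all orders.
The latter work leaves heterogeneous populations open.

We have two aims.
The first is to show that, for varied items, Holland's picture becomes correct on the scale of one item when order two is replaced by order three.
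This requires no parametric form for the response functions and no smoothness of the latent distribution.
The second is to find the order at which the whole approximation error disappears, so that a response pattern from the factor model cannot be distinguished from one generated by the closed form.
For logistic models this order is seven.

Section~\ref{sec:results} defines the models and states three theorems.
Section~\ref{sec:entropy} gives the entropy inequality from which the numbers three and seven arise, and Sec.~\ref{sec:conclusion} discusses consequences and limitations.
The theorems are proved in the appendices.

\section{Closed forms for factor analysis with mixed-type variables}\label{sec:results}

\subsection{Models and notation}
Let $\bx\in\R^{p_x}$ and $\by\in\{0,1\}^q$ be observed, where $p_x=0$ is allowed.
The latent variable $\bz\in\R^{p_z}$ has a distribution $\lambda$ with finite second moments, and
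\begin{align}
p(\bx,\by\mid\bz)=\mathcal N(\bx\mid\bm\mu_x+W\bz,\Psi)\prod_{j=1}^q\mathrm{Ber}\bigl(y_j\mid m_{\alpha_j}(\bz)\bigr).
\end{align}
Here $\Psi$ is diagonal and the rows of $\Psi^{-1/2}W$ have uniformly bounded norms.
The response function $m_\alpha(\bz)\in(0,1)$ is jointly measurable.
The item parameters $\alpha_1,\alpha_2,\dots$ are drawn independently from a distribution $\mu$ on a Euclidean space, which we call the pool.
We keep $\lambda$ and $\mu$ fixed and let $q\to\infty$.
Given the item parameters, $P$ denotes the distribution of $(\bx,\by)$, $P_y$ that of $\by$, and $P_{\bz}$ that of $\by$ given $\bz$.

A closed form of order $r$ is a location model
\begin{align}
Q(\bx,\by)=\frac1Z\,e^{f(\by)}\,\mathcal N(\bx\mid\mathbf a+A\by,\Sigma),\qquad \deg f\le r,\label{eq:closed}
\end{align}
where $f$ is a polynomial.
The model of Ref.~\cite{Arai} is a closed form of order two for any number of factors.
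We define
\begin{align}
D_r=\inf\{\KL(P\,\|\,Q): Q\text{ is a closed form of order }r\},
\end{align}
and write $\E D_r$ for its average over the item parameters.

Let $H$ denote entropy, and let $Q_r$ be the distribution of largest entropy on $\{0,1\}^q$ that has the same margins as $P_y$ up to order $r$.
Since $P_y$ is strictly positive, $\log Q_r$ is a polynomial of degree at most $r$, and $Q_r$ minimizes the divergence from $P_y$ among distributions of this form~\cite{Csiszar}.
The minimum is
\begin{align}
d_r=\KL(P_y\,\|\,Q_r)=H(Q_r)-H(P_y).
\end{align}
For every affine function $\hat\bz$ of $\by$,
\begin{align}
d_r\le D_r\le d_r+Cp_x\,\E_P|\hat\bz-\bz|^2.\label{eq:reduction}
\end{align}
Both bounds follow from the chain rule for the divergence.
For the upper bound, use $\mathcal N(\bx\mid\bm\mu_x+W\hat\bz,\Psi)$ in Eq.~(\ref{eq:closed}) and the convexity of the divergence in its first argument.

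\subsection{Interactions of order three}
We call the pool \emph{complete} if the functions
\begin{align}
\varphi(\bz)=a+\int F(\alpha)\,m_\alpha(\bz)\,\mu(d\alpha),\qquad a\in\R,\quad F\text{ bounded and measurable},\label{eq:span}
\end{align}
are dense in $L^2(\lambda)$.
Equivalently, weighted sums of many responses can estimate any square-integrable function of $\bz$ through these averages.
The usual models with continuously distributed intercepts have this property.
We write $\sigma(u)=1/(1+e^{-u})$.

\begin{proposition}\label{prop:complete}
Let $\alpha=(\bg,b)$, let $m_\alpha(\bz)$ be $\sigma(\bg^T\bz+b)$ or its probit analogue, and let $b$ have a density given $\bg$.
Consider the union of the lines $\R\bg$ over the support of $\bg$.
If this union is dense in $\R^{p_z}$, or if it has an interior point and $\lambda$ has an exponential moment, then the pool is complete.
\end{proposition}

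\begin{theorem}\label{thm:three}
Suppose that the pool is complete and $r\ge3$.
Then
\begin{align}
\E D_r=o(p_x+q),\qquad \E d_r=o(q).
\end{align}
Moreover, draw the item parameters from the pool and then draw $\by$ from $Q_r$.
For each fixed $n$, the expectation of every bounded measurable function of $(\alpha_j,y_j)_{j\le n}$ converges to its value under the factor model.
In particular, for bounded $F$, the score $q^{-1}\sum_jF(\alpha_j)y_j$ converges in distribution to $\int F(\alpha)m_\alpha(\bz)\mu(d\alpha)$ with $\bz\sim\lambda$.
\end{theorem}

Thus a model fitted only to three-way margins predicts, in this averaged sense, the margins of every fixed order.
It also has the correct continuous score distribution, which no fixed order can provide for identical items.

\subsection{Interactions of order seven}
To remove the remaining error, we consider logistic items under the following conditions.
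\begin{itemize}
\item[(L)] We have $m_\alpha(\bz)=\sigma(\bg^T\bz+b)$, and $\mu$ has a positive continuous density on $\G\times\R$ with respect to the product of the uniform distribution on $\G$ and Lebesgue measure.
The set $\G$ is a sphere or a closed ball of positive radius centered at the origin.
For $p_z=1$, it may also be a nondegenerate compact interval or a nonzero point.
\item[(P)] The distribution $\lambda$ has a compactly supported density, also written $\lambda$, with finite Fisher information, that is, $\sqrt\lambda\in H^1(\R^{p_z})$.
\end{itemize}
The sphere is the norm constraint of Ref.~\cite{Arai}, and the point is the Rasch model.
Normally distributed intercepts are allowed.

\begin{theorem}\label{thm:seven}
Assume \textup{(L)}, and let $p_x=O(q^{1-\varepsilon})$ for some $\varepsilon>0$.
\begin{itemize}
\item[\textup{(i)}] Under \textup{(P)}, $\E D_3=O(q^\eta)$ for every $\eta>0$.
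\item[\textup{(ii)}] Under \textup{(P)}, $\E D_7\to0$.
\item[\textup{(iii)}] If $\lambda$ has any density, then the expected total variation distance from $P$ to the closed forms of order seven tends to zero.
\end{itemize}
\end{theorem}

In part (ii) the divergence is not divided by $q$.
Since $\E_P|\log(P/Q)|\le\KL(P\|Q)+\sqrt{2\KL(P\|Q)}$, the log-probability $\log P_y(\by)$ equals a polynomial of degree seven up to an error that tends to zero in mean.
This is a corrected form of Holland's conjecture for these models.

\subsection{Optimality of the orders}
\begin{theorem}\label{thm:sharp}
Assume \textup{(P)}.
\begin{itemize}
\item[\textup{(i)}] Under \textup{(L)}, $\liminf_q \E D_2/q>0$.
\item[\textup{(ii)}] Consider the Rasch model, $p_z=1$ and $g=1$, with $b\sim\mathcal N(0,v)$.
There is $v_0>0$, depending on $\lambda$, such that $\liminf_q\E D_6>0$ whenever $0<v<v_0$.
\end{itemize}
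\end{theorem}

Part (i) is a counterpart for varied items of the extensive divergence found in Ref.~\cite{Macke}.
The models in part (ii) satisfy (L).
Seven is therefore the smallest order for which Theorem~\ref{thm:seven}(ii) is true.

\section{An entropy inequality}\label{sec:entropy}
The upper bounds rest on writing the binary entropy $h(m)=-m\log m-(1-m)\log(1-m)$ in terms of weighted squared errors.
For $c\in\R$, put $\nu_c=\min(1,e^c)$ and
\begin{align}
\ell_c(m,s)&=\nu_c\,m(1-s)^2+\nu_{-c}\,(1-m)s^2,\\
w_c(m)&=\nu_cm+\nu_{-c}(1-m),\qquad \tau_c(m)=\frac{e^cm}{e^cm+1-m}.
\end{align}
Note that $0<w_c\le1$ on $[0,1]$ and that $\tau_c(\sigma(u))=\sigma(u+c)$.

\begin{lemma}\label{lem:brier}
For $m\in[0,1]$ and any measurable real function $c\mapsto s_c$,
\begin{align}
\int_\R\ell_c(m,s_c)\,dc=h(m)+\int_\R w_c(m)\bigl(s_c-\tau_c(m)\bigr)^2dc.
\end{align}
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
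Completing the square gives
$\ell_c(m,s)=w_c(m)(s-\tau_c(m))^2+e^{-|c|}m(1-m)/w_c(m)$.
With the substitution $t=e^{-|c|}$, the last term integrates to $-m\log m$ over $c>0$ and to $-(1-m)\log(1-m)$ over $c<0$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\bar m_n=P(y_{n+1}=1\mid\by_{\le n})$, and let $s_c$ be polynomials of degree at most $d$ in $\by_{\le n}$, measurable in $c$.
If $r\ge2d+1$, then
\begin{align}
H_{Q_r}(y_{n+1}\mid\by_{\le n})-H_P(y_{n+1}\mid\by_{\le n})\le\E_P\int_\R w_c(\bar m_n)\bigl(s_c-\tau_c(\bar m_n)\bigr)^2dc.\label{eq:step}
\end{align}
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
The polynomial $\ell_c(y_{n+1},s_c)$ has degree at most $2d+1$, so it has the same expectation under $Q_r$ and $P$.
Since $\ell_c$ is affine in its first argument, we may replace $y_{n+1}$ by its conditional mean.
Apply Lemma~\ref{lem:brier} under both distributions, and drop the nonnegative remainder under $Q_r$.
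\end{proof}

The left-hand sides of Eq.~(\ref{eq:step}) add up to $d_r$.
Linear predictors are consistent, so $d=1$ makes the individual terms small and leads to order three.
To make the terms summable, a predictor must agree with the Bayes predictor beyond the precision $n^{-1/2}$.
We construct such a predictor with $d=3$, which leads to order seven.

Lemma~\ref{lem:brier} is a scalar form of the classical integral representation behind the operator convexity of $m\log m$~\cite{Kosaki}.
Bach~\cite{Bach} used operator convexity to bound divergences from moments, and Alghamdi and Calmon~\cite{Alghamdi} bounded entropies through polynomial predictors.
What we add is that, for factor models with varied items, the bounds become tight at a fixed degree.

\section{Conclusions}\label{sec:conclusion}
We determined the interaction orders needed to remove the latent integral from a factor model with many varied binary variables.
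Under (L) and (P), the pairwise form of Gaussian-Grassmann factor analysis loses a fixed amount of log-likelihood per item, however many factors are fitted.
Adding three-way terms reduces the total loss to $O(q^\eta)$, and terms up to order seven remove it.
The need for interactions of all orders, known for identical items, disappears for these pools.

The approximating class probabilities form a regular exponential family, so their multilinear coefficients are identifiable and their log-likelihood is concave.
However, our results concern representation.
They give no sample-size guarantee, they do not make the partition function easy to compute, and they do not give the polynomial $f$ the low-rank form used in Refs.~\cite{Arai, Holland}.
The failure of order six is proved in Kullback-Leibler divergence and for concentrated intercept distributions.
Whether a smaller order is enough for particular widely spread pools remains open.

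\appendix

\section{Proofs for interactions of order three}\label{app:three}

\subsection{Completeness of logistic and probit pools}
Let $\varphi\in L^2(\lambda)$ be orthogonal to all the functions in Eq.~(\ref{eq:span}).
Then $\int m_{(\bg,b)}\varphi\,d\lambda=0$ for $\mu$-almost all $(\bg,b)$.
This integral is real analytic in $b$, so for almost every $\bg$ it vanishes for all $b$.
Differentiate in $b$ and take the Fourier transform.
The logistic and normal densities have Fourier transforms without zeros, so the Fourier transform of the measure $\varphi\,d\lambda$ vanishes on the line $\R\bg$.
This transform is continuous, and it is real analytic if $\lambda$ has an exponential moment.
In either case of Proposition~\ref{prop:complete} it vanishes identically, and hence $\varphi=0$.

\subsection{A limiting model}
We now prove Theorem~\ref{thm:three}.
Draw $\alpha_1,\dots,\alpha_q$ from the pool and $\by$ from $Q_r$.
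The uniqueness of $Q_r$ makes the pairs $(\alpha_j,y_j)$ exchangeable.
Let $K_n^q$ be the conditional distribution of $\by_{\le n}$ given $\alpha_1,\dots,\alpha_n$ only.
Every subsequence of values of $q$ has a further subsequence along which all the $K_n^q$ converge in the weak-$*$ topology of $L^\infty(\mu^{\otimes n})$.
It is enough to prove the assertions along such a subsequence.

The limits define an infinite exchangeable sequence $(\alpha_j,y_j)$ in which the $\alpha_j$ are independent with distribution $\mu$.
By de Finetti's theorem, the pairs are independent and identically distributed given a random measure $\omega$.
The law of large numbers shows that the first marginal of $\omega$ is $\mu$.
Hence there is a jointly measurable $M_\alpha=M_\alpha(\omega)\in[0,1]$ such that $y_j$ has mean $M_{\alpha_j}$ given $(\alpha_j,\omega)$.
The margins of $Q_r$ up to order three give
\begin{align}
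\E\prod_{i=1}^nM_{\alpha_i}=\int\prod_{i=1}^nm_{\alpha_i}\,d\lambda\qquad\text{for almost all }(\alpha_1,\dots,\alpha_n),\label{eq:moments}
\end{align}
when $n\le3$.

Entropy and conditional entropy are concave continuous functions of a distribution on a finite set.
Their integrals with respect to $\mu^{\otimes n}$ are therefore upper semicontinuous under the above convergence.
By exchangeability, and because conditioning reduces entropy, each term with $j>n$ in the chain rule for $\E H(Q_r)$ is at most $H(y_{n+1}\mid\by_{\le n},\alpha_{\le n+1})$.
In the limiting model, this last quantity tends to $\int\E h(M_\alpha)\,d\mu$ as $n\to\infty$, by martingale convergence.
On the other hand, $H(Q_r)\ge H(P_y)\ge H(\by\mid\bz)$.
Thus
\begin{align}
\iint h(m_\alpha)\,d\lambda\,d\mu\le\liminf_q\frac{\E H(P_y)}q\le\limsup_q\frac{\E H(Q_r)}q\le\int\E h(M_\alpha)\,d\mu.\label{eq:sandwich}
\end{align}

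\subsection{Rigidity of the entropy maximizer}
The second half of the following proof is an instance of Choi's multiplicative domain argument~\cite{Choi}.

\begin{lemma}\label{lem:rigid}
Let the pool be complete, and let $M_\alpha\in[0,1]$ satisfy Eq.~(\ref{eq:moments}) for $n\le3$.
Then $\int\E h(M_\alpha)\,d\mu\le\iint h(m_\alpha)\,d\lambda\,d\mu$.
If equality holds, then Eq.~(\ref{eq:moments}) holds for every $n$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
Let $\mathcal B$ be the space of functions in Eq.~(\ref{eq:span}).
For $\varphi\in\mathcal B$, define the bounded random variable $V\varphi=a+\int F(\alpha)M_\alpha\,d\mu$.
The hypothesis gives
\begin{align}
\E[V\chi\,V\varphi\,V\psi]=\int\chi\varphi\psi\,d\lambda,\qquad\chi,\varphi,\psi\in\mathcal B.\label{eq:tri}
\end{align}
Taking $\chi=1$ shows that $V$ is well defined and extends to an isometry on $L^2(\lambda)$ with $V1=1$.
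For every bounded $F$ we have $\int F\,Vm_\alpha\,d\mu=V\int Fm_\alpha\,d\mu=\int FM_\alpha\,d\mu$.
Hence $Vm_\alpha=M_\alpha$ for almost every $\alpha$, and we fix such an $\alpha$.

By continuity, Eq.~(\ref{eq:tri}) extends to $\chi\in L^2(\lambda)$ with $\varphi,\psi\in\mathcal B$.
Put $\chi=m_\alpha$.
Because $m_\alpha$ and $M_\alpha$ are bounded, a second passage to the limit gives
\begin{align}
\E[M_\alpha\,V\varphi\,V\psi]=\int m_\alpha\varphi\psi\,d\lambda,\qquad\varphi,\psi\in L^2(\lambda).\label{eq:compress}
\end{align}
It follows that $\E\ell_c(M_\alpha,V\varphi)=\int\ell_c(m_\alpha,\varphi)\,d\lambda$.
Choose $\varphi=\tau_c(m_\alpha)$, integrate over $c$, and apply Lemma~\ref{lem:brier} on both sides:
\begin{align}
\int h(m_\alpha)\,d\lambda=\E h(M_\alpha)+\int_\R\E\Bigl[w_c(M_\alpha)\bigl(V\tau_c(m_\alpha)-\tau_c(M_\alpha)\bigr)^2\Bigr]dc.
\end{align}
This proves the inequality.

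If equality holds, then for almost every $\alpha$ we have $V\tau_c(m_\alpha)=\tau_c(M_\alpha)$ for almost every $c$, and hence for all $c$ by continuity.
Since $\partial_c\tau_c=\tau_c(1-\tau_c)$ uniformly on $[0,1]$, differentiation at $c=0$ gives $V(m_\alpha^2)=M_\alpha^2$.
For $\varphi\in\mathcal B$, Eq.~(\ref{eq:tri}) with $\chi=m_\alpha^2$ and Eq.~(\ref{eq:compress}) now yield
\begin{align}
\E\bigl(M_\alpha V\varphi-V(m_\alpha\varphi)\bigr)^2=(1-2+1)\int m_\alpha^2\varphi^2\,d\lambda=0.
\end{align}
By continuity, $V(m_\alpha\varphi)=M_\alpha V\varphi$ for all $\varphi\in L^2(\lambda)$.
Induction gives $V(\prod_im_{\alpha_i})=\prod_iM_{\alpha_i}$, and $V$ preserves expectations.
\end{proof}

Lemma~\ref{lem:rigid} forces equality throughout Eq.~(\ref{eq:sandwich}).
Hence $\E d_r=o(q)$, and the limit of $K_n^q$ is the $n$-item factor model for every $n$.
The statement about scores follows by the method of moments.
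By completeness, each coordinate of $\bz$ is approximated in $L^2(\lambda)$ by a function of the form (\ref{eq:span}).
That function is estimated by $a+q^{-1}\sum_jF(\alpha_j)y_j$ with mean squared error $O(1/q)$.
Equation~(\ref{eq:reduction}) then gives $\E D_r=o(p_x+q)$, and Theorem~\ref{thm:three} is proved.

For later use, we record a consequence of upper semicontinuity.
For each fixed $n$ and $r\ge3$,
\begin{align}
\limsup_{q\to\infty}\E\bigl[H_{Q_r}(\by_{\le n})-H_P(\by_{\le n})\bigr]\le0.\label{eq:initial}
\end{align}

\section{Proofs for interactions of order seven}\label{app:seven}
Assume (L) and (P).
Let $\Theta=[-K,K]^{p_z}$ contain the support of $\lambda$, and let $|\bg^T\bz|\le U$ on $\G\times\Theta$.
For $\alpha=(\bg,b)$, write $\sigma_\alpha(\bz)=\sigma(\bg^T\bz+b)$.
We use the first $n$ items, with $n$ large, and put
\begin{align}
T=3\log n,\qquad\rho=n^{-1/2+\eta},\qquad0<\eta\le1/8.
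\end{align}
The notation $X\lesssim Y$, or $X=\tO(Y)$, means $|X|\le C(\log n)^CY$.
The constant may depend on $\eta$, but not on $n$, on $\bz\in\Theta$, or on $\alpha\in\G\times\R$.
Coefficients of statistics may depend on $\alpha_1,\dots,\alpha_n$, and probabilities include the draw of these parameters.
We use standard facts on Chebyshev approximation~\cite{Trefethen}.

\subsection{Linear predictors}
\begin{lemma}\label{lem:linear}
There are affine functions $L(\alpha)\lesssim n^\eta$ of $\by_{\le n}$, indexed measurably by $\alpha\in\G\times\R$, with the following property.
Given any $\bz\in\Theta$, with probability at least $1-n^{-3}$,
\begin{align}
\sup_\alpha|L(\alpha)-\sigma_\alpha(\bz)|\lesssim\rho.\label{eq:good}
\end{align}
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
Fix a large $B$ and put $S=\G\times[-B,B]$.
Let $e_1,\dots,e_N$ be an orthonormal basis, in $L^2(\mu|_S)$, of the polynomials of degree at most $d=\lceil C_1\log n\rceil$.
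Then $N\lesssim1$.
By Markov's inequality for polynomials, such a polynomial is at least half its maximum modulus on a relative ball in $S$ of radius of order $d^{-2}$.
The density of $\mu$ is bounded below on $S$, so $\sup_S|e_l|\lesssim1$.
For $\alpha\in S$, define
\begin{align}
L(\alpha)=\sum_{l=1}^Ne_l(\alpha)\,\frac1n\sum_{i\le n:\ \alpha_i\in S}e_l(\alpha_i)\,y_i.
\end{align}
Its mean given $\bz$ is the orthogonal projection of $\alpha\mapsto\sigma_\alpha(\bz)$.
The projection has norm $\tO(1)$ for the supremum norm.
Since $\sigma$ is analytic, $\sigma_\alpha(\bz)$ is within $1/n$ of a polynomial of degree $d$ on $S$ if $C_1$ is large.
The bias is therefore $\tO(1/n)$.
Hoeffding's inequality for the $N$ coefficients gives a uniform error $\tO(n^{-1/2})$ on $S$, with the required probability.

For $b<-B$, put $\delta=e^{-B/2}$ and $\beta=e^{b}/\delta$.
Then
\begin{align}
\sigma_\alpha(\bz)=\frac{x\beta}{1+x\beta},\qquad x=\delta e^{\bg^T\bz}\le\frac1{10},
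\end{align}
provided that $B$ is large.
On $0\le\beta\le1$, this function is within $1/n$ of its Taylor polynomial of degree $d'=\lceil\log n\rceil$.
The values $\beta\in[\delta,1]$ correspond to $b\in[-B,-B/2]$, where $L$ has already been defined.
For $\beta\in(0,\delta)$, define $L$ by Lagrange extrapolation from the $d'+1$ Chebyshev nodes of $[\delta,1]$.
The Lebesgue constant of these nodes is $O(\log d')$.
By Chebyshev's extremal inequality, the modulus of a polynomial of degree $d'$ on $[0,\delta]$ is at most $e^{C\sqrt\delta\,d'}$ times its maximum on $[\delta,1]$, with an absolute constant $C$.
Hence the absolute values of the extrapolation weights add up to $\tO(n^\eta)$ if $B$ is large enough.
This proves both bounds for $b<-B$.
The case $b>B$ follows in the same way from $\sigma(u)=1-\sigma(-u)$.
\end{proof}

Define $\hat u(\bg)=\int_{-T}^TL(\bg,c)\,dc-T$.
Fix a basis of $\R^{p_z}$ contained in $\G$, and let $\hat\bz$ solve $\bg^T\hat\bz=\hat u(\bg)$ for the vectors of this basis.
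These statistics are affine and of size $\tO(n^\eta)$.
Since $\int_{-T}^T\sigma(u+c)\,dc-T=u+O(n^{-3})$ for $|u|\le U$, on the event (\ref{eq:good}) we have
\begin{align}
\hat u(\bg)-\bg^T\bz\lesssim\rho,\qquad\hat\bz-\bz\lesssim\rho.\label{eq:zhat}
\end{align}

The information matrix $J(\bw)=\int\bg\bg^T\sigma'(\bg^T\bw+b)\,d\mu$ is positive definite for real $\bw$.
Choose a bounded complex neighborhood $\mathcal O$ of $\Theta$ on which $|\mathrm{Im}\,\bg^T\bw|\le\pi/2$ for all $\bg\in\G$ and $J^{-1}$ is bounded.
The functions $\sigma_\alpha$ and their gradients are holomorphic and uniformly bounded on $\mathcal O$.
Write $\|F\|$ for the supremum of $|F|$ on $\mathcal O$.

\begin{lemma}\label{lem:analytic}
There is $\gamma\in(0,1/4]$, independent of $\eta$, and a linear map $\xi$ from bounded holomorphic functions on $\mathcal O$ to complex affine functions of $\by_{\le n}$, such that $\xi(F)\lesssim n^{1/8+\eta}\|F\|$.
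On the event (\ref{eq:good}), simultaneously for all $F$,
\begin{align}
\xi(F)-F(\bz)\lesssim n^{-\gamma}\|F\|.
\end{align}
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
In the variables $\sin(z_l/K)/\sin1$, the function $F$ is holomorphic in a fixed neighborhood of $[-1,1]^{p_z}$.
Truncate its tensor Chebyshev expansion at degree $d\ge1$ in each variable.
The result approximates $F$ on $\Theta$ within $Ce^{-\kappa d}\|F\|$ for some $\kappa>0$.
It is a sum $\sum_{\bm\theta}a_{\bm\theta}e^{i\bm\theta^T\bz}$ with $|\bm\theta|\le Cd$ and $\sum|a_{\bm\theta}|\le C^d\|F\|$, and its coefficients are linear in $F$.
By (L), every frequency can be written as $\bm\theta=\zeta\bg$ with $\bg\in\G$ and $|\zeta|\le Cd$.

Now $\int_\R\sigma'(c)e^{-i\zeta c}dc=\pi\zeta/\sinh\pi\zeta$.
Truncation and integration by parts give, for $|u|\le U$,
\begin{align}
e^{i\zeta u}=\frac{\sinh\pi\zeta}{\pi\zeta}\Bigl[e^{-i\zeta T}+i\zeta\int_{-T}^T\sigma(u+c)e^{-i\zeta c}\,dc+O(n^{-3})\Bigr].
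\end{align}
Define $\xi(F)$ by substituting this formula, omitting the error term, and replacing $\sigma(\bg^T\bz+c)$ by $L(\bg,c)$.
The total weight is $\tO(C^d)\|F\|$, where $C$ does not depend on $\eta$.
Take $d=\lfloor\kappa'\log n\rfloor$ with $\kappa'>0$ so small that $C^d\le n^{1/8}$.
The error is $\tO(n^{-\kappa\kappa'}+n^{1/8}\rho)\|F\|$, so $\gamma=\min(\kappa\kappa',1/4)$ has the stated property.
\end{proof}

\subsection{A cubic efficient predictor}
The next lemma is a polynomial version of the one-step estimator~\cite{Vaart}.
The coefficients of a Newton step depend on $\bz$, but they multiply quadratic statistics that are already small.
It is therefore enough to estimate these coefficients roughly, by Lemma~\ref{lem:analytic}.
Put
\begin{align}
\bm\Delta(\bz)=\frac1n\sum_{i\le n}\bg_i\bigl(y_i-\sigma_{\alpha_i}(\bz)\bigr),\qquad\mathbf v_\alpha=J^{-1}\nabla\sigma_\alpha.
\end{align}

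\begin{lemma}\label{lem:cubic}
Take $\eta=\gamma/2$.
There are real polynomials $s(\alpha)$ of degree at most three in $\by_{\le n}$ such that
\begin{align}
\E\bigl(s(\alpha)-\sigma_\alpha(\bz)-\mathbf v_\alpha(\bz)^T\bm\Delta(\bz)\bigr)^2\lesssim n^{-1-\gamma}.\label{eq:cubic}
\end{align}
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
Condition on $\bz$, and let $J_n=n^{-1}\sum_{i\le n}\bg_i\bg_i^T\sigma'(\bg_i^T\bz+b_i)$.
By Hoeffding's inequality, with probability at least $1-2n^{-3}$ we have Eq.~(\ref{eq:good}) together with
\begin{align}
\bm\Delta(\bz)\lesssim n^{-1/2},\qquad J_n-J(\bz)\lesssim n^{-1/2}.
\end{align}
We first work on this event.

For fixed $\bg$, abbreviate $\sigma_b=\sigma_{(\bg,b)}$, $\sigma_b'=\sigma_b(1-\sigma_b)$, $L_b=L(\bg,b)$ and $\epsilon_b=L_b-\sigma_b(\bz)$.
For $\bw\in\mathcal O$, define the quadratic statistic
\begin{align}
R_{b,c}(\bw)=\sigma_c(\bw)\bigl(1-\sigma_b(\bw)\bigr)L_b(1-L_c)-\sigma_b(\bw)\bigl(1-\sigma_c(\bw)\bigr)L_c(1-L_b).
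\end{align}
The odds ratio between $\sigma_b$ and $\sigma_c$ is the constant $e^{b-c}$.
Thus $R_{b,c}(\bw)$ vanishes for every $\bw$ when $L_b$ and $L_c$ are replaced by $\sigma_b(\bz)$ and $\sigma_c(\bz)$.
Consequently $\|R_{b,c}\|\lesssim\rho$.
Direct expansion at $\bw=\bz$ gives
\begin{align}
R_{b,c}(\bz)=\epsilon_b\,\sigma_c'(\bz)-\epsilon_c\,\sigma_b'(\bz)+\tO(\rho^2).
\end{align}
Next define
\begin{align}
\Gamma_\alpha(\bw)=\int_{-T}^TR_{b,c}(\bw)\,dc+\sigma_b'(\bw)\bigl(\hat u(\bg)-\bg^T\hat\bz\bigr).
\end{align}
By Eq.~(\ref{eq:zhat}), $\|\Gamma_\alpha\|\lesssim\rho$.
Up to errors $O(n^{-3})$, we have $\int_{-T}^T\sigma_c'(\bz)\,dc=1$ and $\int_{-T}^T\epsilon_c\,dc=\hat u(\bg)-\bg^T\bz$.
Therefore
\begin{align}
\Gamma_\alpha(\bz)=L(\alpha)-\sigma_\alpha(\bz)-\nabla\sigma_\alpha(\bz)^T(\hat\bz-\bz)+\tO(\rho^2).\label{eq:Gamma}
\end{align}
It follows that the vector
\begin{align}
\mathbf N(\bw)=\frac1n\sum_{i\le n}\bg_i\bigl(y_i-L(\alpha_i)+\Gamma_{\alpha_i}(\bw)\bigr)
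\end{align}
satisfies $\|\mathbf N\|\lesssim\rho$ and
\begin{align}
\mathbf N(\bz)=\bm\Delta(\bz)-J(\bz)(\hat\bz-\bz)+\tO(\rho^2).\label{eq:N}
\end{align}

The function $F_\alpha=\mathbf v_\alpha^T\mathbf N-\Gamma_\alpha$ is quadratic in $\by_{\le n}$, with coefficients holomorphic in $\bw$, and $\|F_\alpha\|\lesssim\rho$.
Apply $\xi$ to each coefficient and set
\begin{align}
s(\alpha)=L(\alpha)+\mathrm{Re}\,\xi(F_\alpha).
\end{align}
This polynomial has degree at most three.
By the linearity of $\xi$, Lemma~\ref{lem:analytic} applies to the function $F_\alpha$ at the observed value of $\by_{\le n}$.
It gives $s(\alpha)=L(\alpha)+F_\alpha(\bz)+\tO(\rho n^{-\gamma})$.
When Eqs.~(\ref{eq:Gamma}) and (\ref{eq:N}) are substituted, the terms containing $\hat\bz-\bz$ cancel:
\begin{align}
s(\alpha)=\sigma_\alpha(\bz)+\mathbf v_\alpha(\bz)^T\bm\Delta(\bz)+\tO(\rho^2+\rho n^{-\gamma}).
\end{align}
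Since $\eta=\gamma/2\le1/8$, the remainder is $\tO(n^{-(1+\gamma)/2})$.

Outside the event considered, $s(\alpha)\lesssim n^{1/8+3\eta}\le n^{1/2}$.
The contribution to Eq.~(\ref{eq:cubic}) is then $\tO(n^{-2})$.
\end{proof}

\subsection{Comparison with the Bayes predictor}
Let $\F_n$ be generated by $(\alpha_i,y_i)_{i\le n}$.
The parameter $\alpha_{n+1}=(\bg,b)$ is independent of $(\F_n,\bz)$, so we may treat it as fixed.
Then $\bar m_n=\E[\sigma_{(\bg,b)}(\bz)\mid\F_n]$.
The second part of the next lemma uses the integration by parts familiar from the van Trees inequality~\cite{Gill}.

\begin{lemma}\label{lem:bayes}
Uniformly in $c$ and $\alpha$,
\begin{align}
\bigl\|\tau_c(\bar m_n)-\E[\sigma_{(\bg,b+c)}(\bz)\mid\F_n]\bigr\|_2\lesssim\rho^2,\qquad
\bigl\|\E[\mathbf v_\alpha(\bz)^T\bm\Delta(\bz)\mid\F_n]\bigr\|_2\le\frac Cn.
\end{align}
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
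Let $\bar u$ and $\varsigma$ be the conditional mean and variance of $u=\bg^T\bz$ given $\F_n$.
We have $|\sigma''|\le\sigma'$, and $\sigma'$ varies by a factor of at most $e^{2U}$ on an interval of length $2U$.
Thus, uniformly in $b'\in\R$,
\begin{align}
\E[\sigma(u+b')\mid\F_n]=\sigma(\bar u+b')+O\bigl(\varsigma\,\sigma'(\bar u+b')\bigr).
\end{align}
Write $\bar m_n=\sigma(u^*+b)$ with $|u^*|\le U$.
The case $b'=b$ and the mean value theorem give $u^*-\bar u=O(\varsigma)$.
Since $\tau_c(\bar m_n)=\sigma(u^*+b+c)$, the case $b'=b+c$ shows that the first difference in the lemma is $O(\varsigma)$.
Finally, $\E\varsigma^2\le\E(u-\bg^T\hat\bz)^4\lesssim\rho^4$ by Eq.~(\ref{eq:zhat}).

The gradient of the log-likelihood of $\bz$ is $n\bm\Delta(\bz)$.
By (P), $\lambda$ belongs to $W^{1,1}(\R^{p_z})$ and has compact support.
Integration by parts under the posterior distribution gives
\begin{align}
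n\,\E[\mathbf v_\alpha^T\bm\Delta\mid\F_n]=-\E[\operatorname{div}\mathbf v_\alpha+\mathbf v_\alpha^T\nabla\log\lambda\mid\F_n].
\end{align}
The right-hand side is bounded in $L^2$, by Jensen's inequality and the finiteness of the Fisher information.
\end{proof}

We now apply Lemma~\ref{lem:step}.
For $c>T$ take $s_c=1$, and for $c<-T$ take $s_c=0$.
The integrand in Eq.~(\ref{eq:step}) is then at most $\ell_c(\bar m_n,s_c)\le e^{-|c|}$, so these values of $c$ contribute at most $2n^{-3}$.

For $r=3$ and $|c|\le T$, take $s_c=L(\bg,b+c)$.
This statistic is $\F_n$-measurable, so Lemmas~\ref{lem:linear} and \ref{lem:bayes} give $\|s_c-\tau_c(\bar m_n)\|_2\lesssim\rho$.
The expectation of the right-hand side of Eq.~(\ref{eq:step}) is thus $\tO(n^{-1+2\eta})$.
The finitely many terms with small $n$ are each at most $\log2$.
Summing over $n$ gives $\E d_3=O(q^{3\eta})$ for every small $\eta>0$.

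For $r=7$ and $|c|\le T$, take $s_c=s(\bg,b+c)$ and $\eta=\gamma/2$.
Condition the expression inside the square in Eq.~(\ref{eq:cubic}) on $\F_n$, and use both parts of Lemma~\ref{lem:bayes}.
This gives $\E(s_c-\tau_c(\bar m_n))^2\lesssim n^{-1-\gamma}$.
Hence, for every large fixed $n_0$ and all $q>n_0$,
\begin{align}
\E d_7\le\E\bigl[H_{Q_7}(\by_{\le n_0})-H_P(\by_{\le n_0})\bigr]+C\sum_{n\ge n_0}n^{-1-\gamma/2}.
\end{align}
The pool is complete by Proposition~\ref{prop:complete}, so Eq.~(\ref{eq:initial}) controls the first term.
Letting $q\to\infty$ and then $n_0\to\infty$ gives $\E d_7\to0$.

For the continuous variables, use Eq.~(\ref{eq:zhat}) with $n=q$ and $\eta<\varepsilon/2$.
Then $p_x\E|\hat\bz-\bz|^2\to0$, and Eq.~(\ref{eq:reduction}) proves parts (i) and (ii) of Theorem~\ref{thm:seven}.

For part (iii), approximate the given density in $L^1$ by the square of a smooth compactly supported function, normalized to have integral one.
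This density satisfies (P).
The total variation distance between the two observed distributions is at most that between the two latent distributions, for every $q$.
Part (ii) and Pinsker's inequality finish the proof.

\section{Proofs of optimality}\label{app:sharp}
By Eq.~(\ref{eq:reduction}), it is enough to bound $d_r$ from below.
For $\bz,\bz'\in\Theta$, put $m_j=\sigma_{\alpha_j}(\bz)$, $m_j'=\sigma_{\alpha_j}(\bz')$ and $m_j(t)=(1-t)m_j+tm_j'$.
The ratios $m_j'/m_j$ and $(1-m_j')/(1-m_j)$ lie in $[e^{-2U},e^{2U}]$.
Hence there is a fixed interval $I=[-\delta,1+\delta]$, with $\delta>0$, on which $m_j(t)\in(0,1)$ and
\begin{align}
|m_j'-m_j|\le C\min\bigl(m_j(t),1-m_j(t)\bigr).\label{eq:ratio}
\end{align}
Let $\Pi_t$ be the product distribution with means $m_j(t)$, and define
\begin{align}
\phi_q(t)=-\frac1q\sum_jh(m_j(t)),\qquad f_q(t)=\frac1q\,\E_{\Pi_t}\log Q_r.
\end{align}
Then $f_q$ is a polynomial of degree at most $r$, and
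\begin{align}
\phi_q(t)-f_q(t)=\frac1q\KL(\Pi_t\,\|\,Q_r)\ge0,\qquad t\in I.\label{eq:secant}
\end{align}
By Eq.~(\ref{eq:ratio}), every derivative of $\phi_q$ is bounded on $I$ uniformly in $q$.
Pointwise convergence of $\phi_q$ therefore implies convergence of its derivatives.

\subsection{Interactions of order two}
Suppose that $\E d_2/q\to0$ along a subsequence.
Passing to a further subsequence, we can fix item parameters whose empirical distributions converge to $\mu$ and for which $d_2/q\to0$.
We have
\begin{align}
\int\KL(P_{\bz}\,\|\,Q_2)\,\lambda(d\bz)=d_2+\mathrm{MI}(\bz;\by),
\end{align}
where $\mathrm{MI}$ is the mutual information.
Since $\KL(P_{\bz}\|P_{\bz'})\le Cq|\bz-\bz'|^2$, comparison with a uniform mixture over a finite net of $\Theta$ shows that $\mathrm{MI}(\bz;\by)=o(q)$.
Along another subsequence, $\KL(P_{\bz}\|Q_2)=o(q)$ for $\lambda$-almost every $\bz$.

Take two such points $\bz$ and $\bz'$, and let $\phi=\lim\phi_q$.
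The quadratics $f_q$ converge at $0$ and $1$ and are bounded above on $I$, so they have a limit point $f$.
By Eq.~(\ref{eq:secant}), $\phi-f$ is nonnegative on $I$ and vanishes at $0$ and $1$.
Its derivative therefore vanishes at these points as well.
The identity $f(1)-f(0)=\{f'(0)+f'(1)\}/2$, valid for all quadratics, must then hold for $\phi$.

Define $\Phi(\bz)=\int\log\{(1+e^{\bg^T\bz+b})/(1+e^b)\}\,d\mu$.
Using $-h(\sigma(u))=u\sigma(u)-\log(1+e^u)$, the identity for $\phi$ becomes
\begin{align}
\Phi(\bz')-\Phi(\bz)=\tfrac12\bigl(\nabla\Phi(\bz)+\nabla\Phi(\bz')\bigr)^T(\bz'-\bz).
\end{align}
This holds on a set of pairs of positive Lebesgue measure.
Since $\Phi$ is real analytic, it holds for all pairs.
Expansion in $\bz'-\bz$ shows that all third derivatives of $\Phi$ vanish.
But $\nabla\Phi$ is bounded and the Hessian of $\Phi$ is the positive definite matrix $J$, which is impossible for a quadratic.
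This proves Theorem~\ref{thm:sharp}(i).

\subsection{Interactions of order six}
Suppose that Theorem~\ref{thm:sharp}(ii) is false.
Then there are $q\to\infty$ and deterministic Rasch intercepts $b_1,\dots,b_q$, depending on $q$, such that
\begin{align}
d_6\to0,\qquad\frac1q\sum_jb_j^2\to0.
\end{align}
The first limit implies $\E_P|\log Q_6-\log P_y|\to0$.
Along a subsequence, the same holds under $P_z$ for $\lambda$-almost every $z$.
In one dimension, (P) makes $\lambda$ continuous.
We can therefore choose two such points $z<z'$ of the same sign at which $\lambda$ is positive.
For this pair,
\begin{align}
\phi_q(t)\to\phi(t)=-h\bigl((1-t)\sigma(z)+t\sigma(z')\bigr).
\end{align}

\begin{lemma}\label{lem:jets}
At $t=0$ and $t=1$, the values of $f_q$, $f_q'$ and $f_q''$ converge to those of $\phi$, $\phi'$ and $\phi''$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
By symmetry, consider $t=0$.
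Put $V_q=\sum_jm_j(1-m_j)$ and $X=\sum_j(y_j-m_j)/\sqrt{V_q}$, so that $V_q/q\to\sigma'(z)$.
Then
\begin{align}
\frac{P_y(\by)}{P_z(\by)}=\int\exp\bigl\{(w-z)\sqrt{V_q}\,X-B_q(w)\bigr\}\lambda(w)\,dw,\qquad B_q(w)=\KL(P_z\|P_w).
\end{align}
Here $B_q(z)=B_q'(z)=0$, $B_q''(z)=V_q$ and $|B_q'''|\le q$, and $B_q''/q$ is bounded above and away from zero on $\Theta$.
Substitute $w=z+x/\sqrt{V_q}$, and put $\kappa_q=\log\{\lambda(z)\sqrt{2\pi/V_q}\}$.
Dominated convergence gives $\log(P_y/P_z)-\kappa_q-X^2/2\to0$ uniformly for bounded $X$.
Moreover, $|\log(P_y/P_z)-\kappa_q|\le C(1+X^2)$ for all $\by$.
The upper bound uses the lower bound on $B_q''$, and the lower bound follows by restricting the integral to $|x|\le1$.
Since $X$ has bounded fourth moments, we conclude that
\begin{align}
\E_{P_z}|Y|\to0,\qquad Y=\log Q_6-\log P_z-\kappa_q-X^2/2.
\end{align}

The function $t\mapsto\E_{\Pi_t}Y$ is a polynomial of degree at most six, and we evaluate it at imaginary $t$.
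We have $\Pi_t/P_z=\prod_j(1+ta_j(y_j))$, where the $a_j$ are real and bounded by Eq.~(\ref{eq:ratio}).
For $t=ix/\sqrt q$ with $x\in[-1,1]$, this product has modulus at most $(1+C/q)^{q/2}$, which is bounded.
Thus $\E_{\Pi_t}Y\to0$ uniformly on this segment, and its coefficient of $t^l$ is $o(q^{l/2})$.
Finally,
\begin{align}
\E_{\Pi_t}\log P_z&=q\phi_q(0)+tq\phi_q'(0),\\
\E_{\Pi_t}X^2&=\frac1{V_q}\Bigl[\sum_jm_j(t)\bigl(1-m_j(t)\bigr)+t^2\Bigl(\sum_j(m_j'-m_j)\Bigr)^2\Bigr].
\end{align}
Divide by $q$ and compare the coefficients of $1$, $t$ and $t^2$.
We obtain $f_q(0)\to\phi(0)$, $f_q'(0)\to\phi'(0)$ and $f_q''(0)\to(\sigma(z')-\sigma(z))^2/\sigma'(z)=\phi''(0)$.
\end{proof}

By Lemma~\ref{lem:jets} and Hermite interpolation, $f_q$ is a convergent polynomial of degree at most five plus a multiple of $t^3(t-1)^3$.
Equation~(\ref{eq:secant}) at $t=1/2$ and $t=1+\delta$ bounds this multiple from both sides.
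Let $f$ be a limit point of $f_q$.
Then $\phi-f$ is nonnegative on $I$ and has zeros of order at least three at the interior points $0$ and $1$.
Nonnegativity raises both orders to at least four.
By Rolle's theorem, $(\phi-f)^{(7)}=\phi^{(7)}$ vanishes somewhere in $[0,1]$.
However, with $m=(1-t)\sigma(z)+t\sigma(z')$,
\begin{align}
\phi^{(7)}(t)=120\,\bigl(\sigma(z')-\sigma(z)\bigr)^7\Bigl[\frac1{(1-m)^6}-\frac1{m^6}\Bigr].
\end{align}
Since $z$ and $z'$ have the same sign, $m\ne1/2$ on $[0,1]$, and this expression has no zero there.
The contradiction establishes Theorem~\ref{thm:sharp}(ii).

\end{document}
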